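# The Randomized Gradient Complexity Exponent of Box Constrained Quadratic plus Non-Lipschitz Minimization Is 4/3 in Polynomial Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a quadratic function plus a non-Lipschitz penalty, such as $\lambda\sum_i x_i^p$ with $0<p<1$, over the unit box. The quadratic has a bounded Hessian and is accessed through values and gradients, and the initial optimality gap is at most one. The task is to find an $\epsilon$ scaled first order stationary point that is no worse than the starting point. Bian, Chen and Ye gave an $O(\epsilon^{-2})$ first order algorithm and asked whether $O(\epsilon^{-1}\log\epsilon^{-1})$ iterations can suffice. For first order methods, the answer is no. For every $\tau>0$ and all small $\epsilon$, every randomized method needs more than $\epsilon^{-4/3+\tau}$ queries in some dimension $n\le\epsilon^{-8}$. For the $l_p$ penalty this holds for every fixed $\lambda$ and $p$, even with a well conditioned, strongly convex quadratic. The exponent is sharp in polynomial dimension: a randomized interior point algorithm uses $O(\epsilon^{-4/3}\log^{1/3}n+\log n)$ queries. Deterministic methods need $\Omega(\epsilon^{-2})$ queries on the same class.

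**Keywords** non-Lipschitz optimization · box constraints · oracle complexity · lower bound · randomized algorithm

**Mathematics Subject Classification** 90C60 · 90C26 · 90C20 · 68Q17

## 1 Introduction

This paper concerns the problem

$$\begin{aligned}\min\quad & f(x)=H(x)+\lambda\sum_{i=1}^n\varphi(x_i^p)\\ \text{s.t.}\quad & x\in\Omega=\{x:0\le x\le b\},\end{aligned}\tag{1}$$

where $H$ is quadratic, $\lambda>0$, $0<p<1$ and $b_i\in(0,+\infty]$. The penalty $\varphi:[0,\infty)\to[0,\infty)$ is continuous, concave, continuously differentiable on $(0,\infty)$, and zero at the origin. The choice $\varphi(s)=s$ includes the $l_2$-$l_p$ model of sparse recovery, and $\varphi=0$ gives box constrained quadratic programming.

Bian, Chen and Ye [2] showed that a first order interior point algorithm reaches an $\epsilon$ scaled first order stationary point or an $\epsilon$ global minimizer of (1) in $O(\epsilon^{-2})$ iterations. They left open whether this bound is sharp, and whether $O(\epsilon^{-1}\log\epsilon^{-1})$ can be achieved, even for quadratic $H$. We answer both questions for methods that access $H$ through values and gradients.

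The answer depends on a particular feature of [2]: smoothness is measured in the Euclidean norm, but stationarity is tested one coordinate at a time. The usual lower bounds hide a hard function by a random rotation. Here a rotation would destroy the box and the penalty, and it would spread the gradient so thinly that the test is passed. The related results fall into three groups.

**Upper bounds with constraints.** Iteration bounds of order $\epsilon^{-1}\log\epsilon^{-1}$ are due to Ye [18] for quadratic programming and to Ge, Jiang and Ye [9] for linearly constrained $l_p$ minimization. Both use the full problem data and complementarity measures. Haeser, Liu and Ye [10] extended [2] to linear constraints. O'Neill and Wright [12] and Xie and Wright [17] obtained operation counts whose leading power of $\epsilon$ is $\epsilon^{-7/4}$, with looser tests near the bounds than the one that [2] imposes near $b$.

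**Lower bounds for stationary points.** Carmon, Duchi, Hinder and Sidford [4] proved the $\Omega(\epsilon^{-2})$ bound for smooth unconstrained problems in the Euclidean norm. With a Lipschitz Hessian the first order exponent is $7/4$, by Zhou [20] for deterministic methods and Zhang et al. [19] for randomized ones. These bounds use functions that are not quadratic. The closest result is the recent $\Omega(\epsilon^{-2})$ first order bound in [21] for a quadratic objective over a known polytope. In a different model, computing a KKT point of a box constrained quadratic program to exponential accuracy is CLS-complete [8].

**Matrix-vector queries.** Lower bounds against adaptive randomized queries are known for eigenvector computation [15], linear regression [3] and planted cliques [14]; see also [13] for edge queries. From [3,15] we take the idea of exposing a Gaussian matrix one query at a time.

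Our main result, Theorem 1, is a lower bound of $\epsilon^{-4/3+\tau}$ queries for all randomized methods, on the unit box and in dimension at most $\epsilon^{-8}$. It holds for each fixed penalty that is smooth just below 1, and it requires the output to be no worse than the starting point. We know of no earlier randomized lower bound above $\epsilon^{-1}$ for this problem. Two simpler results complete the picture. Theorem 2 attains the exponent $4/3$. Theorem 3 is a counterpart of [21] for deterministic methods and the coordinatewise test.

| | Upper bound | Lower bound |
|---|---|---|
| Deterministic | $O(\epsilon^{-2})$, [2] | $\Omega(\epsilon^{-2})$, **Theorem 3** |
| Randomized | $O(\epsilon^{-4/3}\log^{1/3}\epsilon^{-1})$, **Theorem 2** | $\epsilon^{-4/3+\tau}$ for all $\tau>0$, **Theorem 1** |

Table 1: Queries needed for an $\epsilon$ solution (Definition 1) on the class $\mathcal Q(\beta)$, with $n\le\epsilon^{-8}$

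The exponent has a short explanation. In a Hessian of norm one, an entry of size $1/h$ can be concealed from about $h^2$ queries. Using that entry to activate a new coordinate lowers $f$ by about $h\epsilon^2$. A unit gap therefore pays for a chain of $1/(h\epsilon^2)$ such links, and the two counts agree at $h^2=\epsilon^{-4/3}$. The difficulty is to conceal the chain without enlarging the gap or creating easy stationary points.

Section 2 defines the model and embeds quadratic programs into (1). Section 3 proves the randomized lower bound. Section 4 gives the matching algorithm and the deterministic bound.

We write $\mathbf 1$ for the vector of ones, $e_j$ for a coordinate vector, $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm.

## 2 Oracle Model and Reduction

### 2.1 Scaled Stationary Points and First Order Methods

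The stationarity test is that of [2, Definition 1]. As there, $x_i\partial_if(x)$ is read as zero when $x_i=0$.

**Definition 1** Let $\epsilon\in(0,1]$. A point $x\in\Omega$ is an *$\epsilon$ scaled first order stationary point* if, for every $i$,

(i) $|x_i\partial_if(x)|\le\epsilon$ when $x_i<(1-\epsilon/2)b_i$;

(ii) $\partial_if(x)\le\epsilon$ when $x_i\ge(1-\epsilon/2)b_i$.

Given a starting point $0<x^0\le b$, we call such a point an *$\epsilon$ solution* if also $f(x)\le f(x^0)$.

Some condition of the last kind is needed, because the origin always passes the test. Every descent method meets it.

A *first order method* knows $n,b,\lambda,p,\varphi,\epsilon,x^0$ and the constants of the problem class. A query at any $x\in\mathbb R^n$ returns $H(x)$ and $\nabla H(x)$ exactly. The queries and the output are arbitrary measurable functions of the earlier answers and, for a randomized method, of a random seed. A Hessian-vector product costs two queries, so methods based on such products are included.

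Let $\mathcal Q(\beta)$ be the class of instances with

$$b=\mathbf 1,\qquad \|\nabla^2H\|\le\beta,\qquad f(x^0)-\min_\Omega f\le1 .$$

Let $\mathcal Q^+(\beta)$ be the subclass with $\nabla^2H\succeq\beta^{-1}I$. In this subclass, $H$ is a well conditioned least squares function up to an additive constant. The lower bounds use one assumption.

**Assumption 2.1:** $\varphi$ is four times continuously differentiable on $[s_0,1]$ for some $s_0<1$, with one-sided derivatives at the endpoints.

It holds for $\varphi=0$ and for all six penalties listed in [2, Section 5], including $\varphi(s)=s$.

### 2.2 Embedding a Quadratic Program

Let $F$ be a quadratic function on $\mathbb R^k$ with $F(0)=0$, let $h\ge1$, and put

$$\Phi(z)=F(z)+h\|(z-\mathbf 1)_+\|^2-\|z\|_1 .$$

**Definition 2** A point $z\ge0$ is an *$h$-solution* of $F$ if

(a) $\partial_iF(z)\ge-1$ whenever $z_i\le1/2$;

(b) $\partial_iF(z)+h(z_i-1)_+\le1$ whenever $z_i>1/h$;

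(c) $\Phi(z)\le0$.

We represent each $z_i$ by two variables of (1) that move in opposite directions. The cubic terms of the penalty then cancel, which allows $\lambda$ to stay fixed.

**Lemma 1** *Under Assumption 2.1 there are $\beta\ge1$ and $c>0$, depending only on $\lambda,p,\varphi$, with the following property. Let $h\ge1$, $D\ge0$ and*

$$\epsilon^2h(h^2+D)\le c.\tag{2}$$

*To every $F$ one can associate an instance of (1) in dimension $2k$, with $x^0$ independent of $F$, so that each query is answered by one evaluation of $(F,\nabla F)$. If $\|\nabla^2F\|\le h$ and $\Phi\ge-D$ on $\mathbb R^k_+$, then:*

*(i) the instance lies in $\mathcal Q(\beta)$, and in $\mathcal Q^+(\beta)$ if $\varphi'(1)>0$;*

*(ii) an affine map independent of $F$ sends its $\epsilon$ solutions to $h$-solutions of $F$.*

*Proof* Put $\psi(t)=\lambda\varphi(t^p)$. Choose $\vartheta\in(0,1/4]$ such that $\psi$ is $C^4$ on $\mathcal I=[1-2\vartheta,1]$. If $\varphi'(1)>0$, then $\psi''(1)<0$. In that case shrink $\vartheta$ and choose $\mu\in(0,1/2]$ with $\psi''\le-2\mu$ on $\mathcal I$. Otherwise let $\mu=1/2$.

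For $0<\rho\le\vartheta$, let $\pi$ be the polynomial of degree at most two with $\pi(1)=0$ and $\pi'=\psi'$ at $1-\rho$ and at $1$. Let $\omega=\psi-\pi$. The constant $\pi''$ is a value of $\psi''$ on $[1-\rho,1]$. There is $C\ge1$, independent of $\rho$, such that $|\pi''|\le C$ and

$$|\omega''(t)|\le C\max\{\rho,1-t\},\qquad t\in\mathcal I,\tag{3}$$

$$|\omega'(1-\rho z)|\le C\rho^2z(1-z),\quad|\omega'(1-\rho z)-\omega'(1-\rho+\rho z)|\le C\rho^3,\qquad z\in[0,1],\tag{4}$$

$$\omega(t)\ge\omega(t')+\omega'(t')(t-t')-C(t-t')^2,\qquad t\in[0,1],\ t'\in[1-\rho,1].\tag{5}$$

Here (3) holds because $\psi''$ is Lipschitz on $\mathcal I$. The error formula for linear interpolation gives $\omega'(1-\rho z)=\frac12\rho^2z(z-1)(\psi'''(1)+O(\rho))$, hence (4). Inequality (5) follows from (3) for $t\in\mathcal I$, and from boundedness and $|t-t'|\ge\vartheta$ otherwise.

Set $\rho=5\epsilon h/\mu$ and $\alpha=5\epsilon\rho$, so that $\rho\ge10\epsilon$ and $\alpha h=\mu\rho^2$. By (2), $\rho^2\le\rho^3/\epsilon=O(c)$ and $\alpha D=O(c)$. Fix $c$ so small that

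$$\rho\le\vartheta,\qquad5C\rho^3+4C\rho\epsilon\le\epsilon,\qquad2\alpha D\le\vartheta^2.\tag{6}$$

For $(x,\bar x)\in[0,1]^{2k}$, put $z=(\mathbf 1-x)/\rho$ and $m_i=2-\rho-x_i-\bar x_i$. Define

$$f(x,\bar x)=1+\alpha F(z)+\sum_i\chi_i,\qquad\chi_i=4Cm_i^2+\omega(x_i)+\omega(\bar x_i)-\omega(1)-\omega(1-\rho).$$

The starting point is $(\mathbf 1,(1-\rho)\mathbf 1)$, where $f=1$.

The function $H=f-\sum_i(\psi(x_i)+\psi(\bar x_i))$ is quadratic, and its only unknown term is $\alpha F(z)$. Its Hessian is the sum of a matrix of norm at most $\mu$, a positive semidefinite matrix of norm $16C$, and $-\pi''I$. The Hessian bounds in (i) therefore hold with $\beta=\max\{18C,1/\mu\}$.

*Function values.* Fix $i$ and drop the index. Put $z'=\min\{z,1\}$, $z''=(z-1)_+$, $x'=1-\rho z'$ and $\bar x'=1-\rho+\rho z'$. The numbers $x'-x=\rho z''$ and $\bar x'-\bar x$ sum to $m$. Either the first is zero or both are nonnegative, so both have absolute value at most $|m|$.

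Apply (5) at $x'$ and at $\bar x'$, and integrate the second bound in (4). This gives

$$\chi\ge2Cm^2-2C\rho^2z'|m|-C\rho^4z'\ge Cm^2-2C\rho^4z'\ge m^2-\alpha z .$$

Since $m^2/2\ge\alpha h(z'')^2$, summation over $i$ yields

$$f(x,\bar x)-1\ge\alpha\Phi(z)+\tfrac12\sum_im_i^2.\tag{7}$$

The gap is thus at most $\alpha D\le1$, which proves (i). At an $\epsilon$ solution, (7) gives (c) and $|m_i|\le\vartheta$. All coordinates then lie in $\mathcal I\subset[1/2,1]$. Hence every partial derivative of $f$ is at most $2\epsilon$, and it is at least $-2\epsilon$ if its coordinate is below $1-\epsilon/2$.

*Gradients.* Drop the index again, and put $P=-8Cm+\omega'(x)$ and $\bar P=-8Cm+\omega'(\bar x)$. Then

$$\partial f/\partial x=-5\epsilon\,\partial_iF+P,\qquad\partial f/\partial\bar x=\bar P .$$

By (3) and (4),

$$|\omega'(x)|,\ |\omega'(\bar x)|\le C(\rho^2+|m|),\qquad|P-\bar P|\le C\rho^3+2C(\rho+|m|)|m| .$$

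Let $m_0=\rho^2+\epsilon\le0.35\rho$. If $|m|>m_0$, then $P$ and $\bar P$ have the sign of $-m$ and absolute value above $2\epsilon$. If $|m|\le m_0$, then $|P-\bar P|\le\epsilon$ by (6). Since $\bar P\le2\epsilon$, we always have $m\ge-m_0$ and $P\le3\epsilon$.

Suppose $z\le1/2$. Then $1-\bar x=m+\rho(1-z)>\epsilon/2$, so $\bar P\ge-2\epsilon$. This forces $|m|\le m_0$ and $P\ge-3\epsilon$. Now $\partial f/\partial x\le2\epsilon$ gives (a).

Suppose $z>1/h$. Then $1-x>\epsilon/2$, so $5\epsilon\,\partial_iF\le P+2\epsilon$. If $z''=0$, this gives (b). If $z''>0$, then $\omega'(x')=0$ and $m\ge\rho z''$. By (3), $P\le-7C\rho z''\le-5\epsilon hz''$, and (b) follows again. ∎

## 3 Lower Bound for Randomized Methods

### 3.1 A Random Quadratic Program

Fix an integer $\nu\ge2$ and let $d$ be a large power of two. In this section, asymptotic notation refers to $d\to\infty$, with constants depending only on $\nu$. Put

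$$N=d^{9\nu+12}=2^J,\quad L=d^{2\nu-2},\quad q=\frac dN,\quad\sigma=\frac{d^\nu}{\sqrt N},\quad\kappa=d^{\nu+2},\quad h=7\kappa .$$

Also fix the constants $s=32^{18\nu}$ and $g=33\cdot1024\,s$.

**The layered graph.** By the theorem of Erdős and Sachs [7], there is a finite 32-regular graph with no cycle of length at most $g$. Orient it along Euler tours, so that all in-degrees and out-degrees are 16. Let $V_0,\dots,V_L$ be copies of its vertex set, called layers. Join $a\in V_{t-1}$ to $a'\in V_t$ whenever $a\to a'$, and call the result $\Gamma=(V,E)$.

Then $|V|=O(L)$, all degrees are at most 32, and each vertex outside $V_0$ has 16 neighbors in the preceding layer. A cycle of $\Gamma$ projects to a closed non-backtracking walk, so $\Gamma$ also has no cycle of length at most $g$.

**The variables.** To each $v\in V$ attach a complete binary tree with $N$ leaves $(v,1),\dots,(v,N)$. Each node $a$ of each tree carries a variable $z_a$, and $y_v\in\mathbb R^N$ is the vector of leaf variables at $v$. For an internal node $a$ with children $a_1,a_2$, put

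$$r_a=z_{a_1}+z_{a_2}-z_a .$$

**The random data.** Let $\xi_v=1$ for $v\in V_0$, and let $\xi_v$ be uniform on $[N]$ otherwise. The leaf $(v,\xi_v)$ is called *planted*. For each edge $uv$, take two $N\times N$ matrices:

- $A_{uv}$ has entry 1 at $(\xi_u,\xi_v)$ and Bernoulli$(q)$ entries elsewhere;
- $G_{uv}$ has standard Gaussian entries.

All random choices are independent. Put $W_{uv}=A_{uv}+\sigma G_{uv}$. Reversing the subscripts transposes a matrix. Leaves $(u,i)$ and $(v,j)$ are *linked* if $uv\in E$ and $A_{uv}(i,j)=1$.

**The objective.** With the first sum taken over internal nodes, define

$$F(z)=\sum_a\Big(\frac\kappa2r_a^2+2z_a\Big)+d\Big(7\sum_{v\in V}\mathbf 1^Ty_v-8\sum_{v\in V_0}y_{v,1}-\sum_{uv\in E}y_u^TW_{uv}y_v\Big).\tag{8}$$

The planted leaves switch each other on, layer by layer. The Gaussian part hides links from dense queries, and the Bernoulli part supplies false links to sparse queries. The trees prevent the Gaussian part from making $F$ very negative, while a single leaf can still rise cheaply together with its ancestors.

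**Lemma 2** *With probability $1-o(1)$ the following hold.*

*(G1) Every $A_{uv}$ has row and column sums at most $2d$, and $\|A_{uv}-q\mathbf 1\mathbf 1^T\|\le d^{3/5}$.*

*(G2) Every $G_{uv}$ has norm at most $3\sqrt N$ and entries of absolute value at most $d$.*

*(G3) There is no nonempty set $X$ of at most $M=d^{3\nu+3}$ unplanted leaves, each linked to at least four leaves that are planted or in $X$.*

*Moreover, (G1) fails with probability at most $\exp(-\Omega(d^{1/5}))$.*

*Proof* The numbers of matrices, rows and entries are polynomial in $d$. Chernoff's bound controls the row and column sums. For an $N\times N$ Bernoulli$(q)$ matrix $A^0$, the matrix Bernstein inequality [16, Theorem 1.6] gives

$$\Pr(\|A^0-q\mathbf 1\mathbf 1^T\|\ge t)\le2N\exp\big(-t^2/(2d+2t/3)\big).$$

Planting changes the norm by at most one, so the claims about (G1) follow. Property (G2) follows from the Gaussian tail bound and the standard estimate $\Pr(\|G_{uv}\|>2\sqrt N+t)\le e^{-t^2/2}$.

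For (G3), condition on $\xi$ and note that $|V|\le M$. A violating set of size $j$ requires at least $2j$ links among at most $2jM$ pairs, none of which is a planted entry. Its probability of existence, summed over $j$, is at most

$$\sum_{j\ge1}(MN)^j\binom{2jM}{2j}q^{2j}\le\sum_{j\ge1}\Big(\frac{e^2M^3d^2}N\Big)^j=O(1/d).\qquad∎$$

### 3.2 Solutions of the Random Program

**Lemma 3** *Suppose (G1) and (G2) hold and $d$ is large. Then $\|\nabla^2F\|\le h$, and $\Phi(z)\ge\|z\|_1-D$ for all $z\ge0$, where $D=O(d^{2\nu})$ is not random.*

*Proof* The matrix of the map $z\mapsto r$ has three entries $\pm1$ per row and at most two per column. Also $\|A_{uv}\|\le2d$ and $\sigma\|G_{uv}\|\le3d^\nu$. Hence

$$\|\nabla^2F\|\le6\kappa+32d(2d+3d^\nu)\le h .$$

Split $z=z'+z''$ into nonnegative parts, working down each tree. At the root, let $z'_a=\min\{z_a,1\}$. For the children of $a$, let

$$z'_{a_i}=z_{a_i}\min\{1,\ z'_a/(z_{a_1}+z_{a_2})\},$$

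read as zero if the denominator vanishes. Then

$$z'_{a_1}+z'_{a_2}\le z'_a,\qquad z''_{a_1}+z''_{a_2}=(z''_a+r_a)_+ .$$

The first relation gives $\|y'_v\|_1\le1$. The second gives $(z''_{a_1})^2+(z''_{a_2})^2\le(z''_a+|r_a|)^2$. Thus, from one level to the next, the Euclidean norm of $z''$ grows by at most the norm of $r$ on the upper level. By the Cauchy–Schwarz inequality,

$$\|y''_v\|^2\le(J+1)\Big((z_{\rm root}-1)_+^2+\sum_ar_a^2\Big),\tag{9}$$

where the root and the sum refer to the tree at $v$.

For $G=G_{uv}$, write $y_u^TGy_v=y_u'^TGy_v+y_u''^TGy'_v+y_u''^TGy''_v$. Bound the first two terms using the entries of $G$, and the last using its norm. Since $\|y_u\|\|y_v\|\le2+\|y''_u\|^2+\|y''_v\|^2$, we obtain

$$y_u^TW_{uv}y_v\le4d+\sigma d(\|y_u\|_1+\|y_v\|_1)+4d^\nu(\|y''_u\|^2+\|y''_v\|^2).$$

Also $y_{v,1}\le2+\|y''_v\|^2$. Put $D=4d^2|E|+16d|V_0|$. Substitution in (8), together with (9), gives

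$$\Phi(z)\ge\sum_{a\text{ internal}}z_a+(7d-32\sigma d^2-1)\sum_v\|y_v\|_1+\Big(\frac\kappa{2(J+1)}-128d^{\nu+1}-8d\Big)\sum_v\|y''_v\|^2-D .$$

As $J=O(\log d)$, both coefficients in parentheses exceed one for large $d$. ∎

**Lemma 4** *Suppose (G1)–(G3) hold and $d$ is large. Every $h$-solution of $F$ satisfies $\|z\|_1\le D$ and $y_{v,\xi_v}>1/2$ for all $v\in V$.*

*Proof* The first claim follows from (c) and Lemma 3. Call a node *active* if $z_a>1/h$. Put $\eta_a=\kappa r_a$, let $\hat a$ be the parent of $a$, and read $\eta_{\hat a}$ as zero when $a$ is a root. Then

$$\partial_aF=\eta_{\hat a}-\eta_a+2\quad(a\text{ internal}),\qquad\partial_aF=\eta_{\hat a}+d(7-\phi_a)\quad(a\text{ a leaf}).$$

Here $\phi_a$ is the sum of the variables of the leaves linked to $a$, plus 8 if $a$ is a planted leaf in layer 0, plus a Gaussian term. The Gaussian term has absolute value at most $\sigma dD=o(1)$.

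*Step 1: $\eta_a\ge-1$ for every internal node.* If $\eta_a<-1$, then $z_a\ge-r_a>1/h$. Condition (b) gives $\eta_{\hat a}\le\eta_a-1<-1$. Repeating this up to the root gives a contradiction.

*Step 2: $Z=\|z\|_\infty\le2$.* Otherwise, (b) at a maximizing node gives $hZ/2\le1-\partial_aF$. By Step 1, the right side is at most $\kappa Z$ for an internal node. For a leaf it is at most $d(64dZ+9)\le\kappa Z$. Both contradict $h=7\kappa$.

*Step 3: no unplanted leaf is active.* An active unplanted leaf has $\phi_a\ge7-2/d$, by (b) and Step 1. Inactive leaves contribute at most $64d/h=o(1)$ to $\phi_a$, and each active leaf contributes at most 2. So $a$ is linked to at least four active leaves. There are at most $hD\le M$ active nodes, and (G3) proves the claim.

*Step 4: if the subtree at $a$ has no planted leaf and $\eta_{\hat a}\ge1$, then $a$ is inactive.* For a leaf this is Step 3. If $a$ is internal and active, (b) gives $\eta_a\ge1$. Then $z_{a_1}+z_{a_2}=z_a+r_a>2/h$, so a child is active. This is impossible by induction on the height of $a$.

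*Step 5: every planted leaf exceeds $1/2$.* We use induction on the layer. A planted leaf $a$ has $\phi_a\ge8-o(1)$. In layer 0 this comes from the linear term, and in later layers from its 16 planted predecessors. Suppose $z_a\le1/2$. Then (a) gives $\eta_{\hat a}\ge d/2$.

Now climb the tree. Suppose a non-root node $a$ on this path has $z_a\le1/2$ and $\eta_{\hat a}\ge1$. Its sibling is inactive by Step 4, so

$$z_{\hat a}\le z_a+1/h-1/\kappa\le1/2 .$$

By (a) at $\hat a$, the next value of $\eta$ up the path is at least $\eta_{\hat a}-3$. Since $d/2-3J\ge1$, this continues to the root and gives $0\ge d/2-3J$, a contradiction. ∎

### 3.3 Information Revealed by the Queries

Fix a deterministic method that evaluates $(F,\nabla F)$ at $K\le L$ points. Divide each query $z$ into $|V|$ *steps*, one for each vertex, in order of decreasing layer. The step for $v$ reveals $W_{uv}y_v$ for every neighbor $u$. Together these steps determine $F(z)$ and $\nabla F(z)$. The *transcript* at a given step is everything revealed so far.

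Let $\Pi_v$ be the orthogonal projection onto the span of the vectors $y_v$ used so far in steps for $v$. Define

$$\ell=\sigma^2/d,\qquad O_v=\{j\in[N]:\|\Pi_ve_j\|^2>\ell\}.$$

Since $\operatorname{tr}\Pi_v\le L$, we have

$$|O_v|\le L/\ell=N/d.\tag{10}$$

Call $v$ *open* if $\xi_v\in O_v$. An open vertex stays open, and only $v$ can become open in a step for $v$.

Let $\Gamma^2$ be the graph joining vertices at distance one or two in $\Gamma$. Its degrees are at most 1024. A *cluster* is a connected component of the open vertices in $\Gamma^2$. The key fact is that a method cannot start a sizeable cluster away from the first layers.

**Lemma 5** *With probability $1-o(1)$, uniformly over methods, there is no step at which a cluster $\mathcal C$ satisfies*

$$s\le|\mathcal C|\le1024\,s,\qquad\mathcal C\cap(V_0\cup V_1)=\emptyset.\tag{11}$$

*Proof* There are $O(L^2)$ steps, and $O(L)$ sets that are connected in $\Gamma^2$ and satisfy (11). As $L^3=d^{6\nu-6}$, it suffices to fix one step and one such set $\mathcal C$, and to show that it is a cluster with probability $O(d^{-6\nu})$.

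*The posterior law.* Regard $W$, $A$ and $G$ as vectors in the direct sum of the matrix spaces, with one block per edge. Let $\mathcal P$ be the orthogonal projection that acts on block $uv$ by

$$Y\mapsto Y-(I-\Pi_u)Y(I-\Pi_v).$$

Its range is the span of the linear functionals of $W$ revealed so far.

By Gram–Schmidt orthogonalization, the transcript is equivalent to a list of numbers $\langle B_j,W\rangle$, where the $B_j$ form an orthonormal basis of this range. Each $B_j$, and the decision to end the list, depends only on the earlier numbers. Given $(\xi,A)$ and the earlier numbers, $\langle B_j,G\rangle$ is standard Gaussian. Bayes' rule gives

$$\Pr(\xi,A\mid\text{transcript})\ \propto\ \Big(\frac q{1-q}\Big)^{|A|}\exp\Big(-\frac{\|\mathcal P(W-A)\|_F^2}{2\sigma^2}\Big).\tag{12}$$

Here $|A|$ is the number of ones in $A$. The formula applies to all pairs with $\xi=1$ on $V_0$ and all planted entries equal to one.

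Call entry $(i,j)$ of block $uv$ *hidden* if $i\notin O_u$ and $j\notin O_v$. Its matrix unit $Y$ then has $\|\mathcal PY\|_F^2\le2\ell$. For any fixed matrix unit $Y$ and real $\theta$, conditioning along the list gives

$$\mathbb E\exp\big(\theta\langle\mathcal PG,Y\rangle-\theta^2\|\mathcal PY\|_F^2/2\big)=1 .$$

Take $\theta=\pm\sigma/(2\ell)$. By Markov's inequality, the probability that the entry is hidden and $|\langle\mathcal PG,Y\rangle|>\sigma$ is at most $2e^{-d/4}$.

Given the transcript, call a pair $(\xi,A)$ *regular* if it satisfies (G1) and $|\langle\mathcal P(W-A),Y\rangle|\le\sigma^2$ for every hidden entry. The true pair is regular except with probability $\exp(-\Omega(d^{1/5}))$. Fix the transcript, and let $\mathcal B$ be the set of regular pairs for which $\mathcal C$ is a cluster. We bound its posterior mass by a switching argument, a counting technique from random graph theory [11].

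*The switching.* Let $\bar{\mathcal C}$ consist of $\mathcal C$ and its neighbors in $\Gamma$, and let $k=|\bar{\mathcal C}|\le g$. Let $E_1$ be the edges that meet $\mathcal C$, and $E_2$ the other edges that meet $\bar{\mathcal C}$. The graph $(\bar{\mathcal C},E_1)$ is connected and too small to contain a cycle. It is therefore a tree, and $|E_1|=k-1$. Also $\bar{\mathcal C}\cap V_0=\emptyset$. For a pair in $\mathcal B$, no endpoint of an edge of $E_2$ is open, since it lies outside $\mathcal C$ and within distance two of it.

Given $(\xi,A)\in\mathcal B$, choose labels $\xi'_v\notin O_v$ for $v\in\bar{\mathcal C}$, and keep $\xi'_v=\xi_v$ elsewhere. Require that

$$A_{uv}(\xi'_u,\xi'_v)=0\qquad\text{for all }uv\in E_1\cup E_2 .$$

If the labels are chosen one at a time, (10) and (G1) leave at least $N-N/d-64d\ge N/2$ choices for each. Form $A'$ from $A$ by setting these new entries to one, and setting the old planted entries on $E_2$ to zero. The old planted entries on $E_1$ remain equal to one.

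Then $|A'|=|A|+k-1$. Only $O(1)$ entries change, and all of them are hidden. By regularity,

$$\|\mathcal P(W-A')\|_F^2-\|\mathcal P(W-A)\|_F^2=-2\langle\mathcal P(W-A),A'-A\rangle+\|\mathcal P(A'-A)\|_F^2=O(\sigma^2).$$

By (12), each pair in $\mathcal B$ thus has at least $(N/2)^k$ images $(\xi',A')$, each with posterior mass at least $\Omega(q^{k-1})$ times its own.

*Counting preimages.* Given an image $(\xi',A')$, a preimage is determined by its labels on $\bar{\mathcal C}$. They satisfy

$$\xi_v\in O_v\quad(v\in\mathcal C),\qquad A'_{uv}(\xi_u,\xi_v)=1\quad(uv\in E_1).$$

Let $\Theta_v$ be the diagonal indicator matrix of $O_v$ for $v\in\mathcal C$, and the identity otherwise. Every edge of $E_1$ meets $\mathcal C$. So (10) and (G1) give

$$\|\Theta_uA'_{uv}\Theta_v\|\le q\sqrt{N\cdot N/d}+d^{3/5}+2\le d^{2/3},\qquad uv\in E_1 .$$

The tree has at least $32^{18\nu}$ vertices and degrees at most 32. It therefore contains a path $v_0,\dots,v_{18\nu}$. The number of possible labelings of this path is at most

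$$\mathbf 1^T\prod_{j=1}^{18\nu}\big(\Theta_{v_{j-1}}A'_{v_{j-1}v_j}\Theta_{v_j}\big)\mathbf 1\le Nd^{12\nu}.$$

Each remaining vertex of the tree has at most $3d$ possible labels, given the label of its neighbor toward the path. Hence an image has $O(Nd^{k-1-6\nu})$ preimages.

Sum the posterior mass of the image over all switchings. This gives

$$\Pr(\mathcal B\mid\text{transcript})\,(N/2)^kq^{k-1}=O(Nd^{k-1-6\nu}).$$

Since $(N/2)^kq^{k-1}=2^{-k}Nd^{k-1}$, the posterior probability is $O(d^{-6\nu})$. Averaging over transcripts completes the proof. ∎

**Lemma 6** *On the event of Lemma 5, after $j\le K$ queries every cluster with at least $s$ vertices lies in layers of index at most*

$$t_j=2048\,s+j(2s+2).$$

*Proof* Initially no vertex is open. Assume the claim for $j$, and consider the next query.

First come the steps for vertices in layers above $t_j+2$. We show that they preserve the bound $t_j$. If such a vertex $v$ opens, it merges at most 1024 clusters. Each of them meets a layer above $t_j$, and so has fewer than $s$ vertices. The new cluster has at most $1024s$ vertices. It therefore lies in layers above $t_j+2-2048s\ge2$, and Lemma 5 shows that it has fewer than $s$ vertices.

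The remaining steps open vertices only in layers up to $t_j+2$. Suppose that afterwards a cluster of size at least $s$ contains a vertex in a layer above $t_{j+1}$. Take a subset of $s$ vertices of the cluster that contains this vertex and is connected in $\Gamma^2$. It lies in layers above $t_j+2$, so it was already open before the remaining steps. This contradicts the preceding paragraph. ∎

**Theorem 1** *Let Assumption 2.1 hold, and let $\beta$ be as in Lemma 1. For every $\tau>0$ and all sufficiently small $\epsilon$, there is a dimension $n\le\epsilon^{-8}$ with the following property. Every randomized first order method that makes at most $\epsilon^{-4/3+\tau}$ queries finds an $\epsilon$ solution with probability less than $1/2$ on some $n$-dimensional instance in $\mathcal Q(\beta)$. If $\varphi'(1)>0$, the instance can be taken in $\mathcal Q^+(\beta)$.*

*Proof* Choose $\nu$ with $(4\nu-4)/(3\nu+7)>4/3-\tau$. Let $d$ be the largest power of two with $d^{3\nu+7}\le\epsilon^{-2}$. Then $\epsilon^2h(h^2+D)=O(1/d)$, so (2) holds for small $\epsilon$.

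Apply Lemma 1 to (8). The dimension is $O(NL)=O(d^{11\nu+10})$, which is at most $\epsilon^{-8}$. By Lemma 3, the instance belongs to the stated class whenever (G1)–(G3) hold.

Put $K=\lfloor L/(3s)\rfloor$. For small $\epsilon$ we have $K-1\ge\epsilon^{-4/3+\tau}$ and $t_K<L$. Fix the seed of the method. By Lemma 1, it induces a deterministic method for $F$, which we pad to $K-1$ queries. Treat its output $z$ as query number $K$.

Suppose (G1)–(G3) hold and the method succeeds. Then $z$ is an $h$-solution. By Lemma 4, after the last query every $v$ satisfies

$$\|\Pi_ve_{\xi_v}\|^2\ge\frac{y_{v,\xi_v}^2}{\|y_v\|^2}\ge\frac1{4D^2}>d^{-7\nu-13}=\ell .$$

All vertices are thus open. Some cluster then contains a path from $V_0$ to $V_L$, which has more than $s$ vertices. By Lemma 6, the event of Lemma 5 has failed.

So for every seed, the probability that (G1)–(G3) hold and the method succeeds is $o(1)$, uniformly. Average over the seed and use Lemma 2. Some instance satisfying (G1)–(G3) has success probability $o(1)$. ∎

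## 4 Sharpness and Deterministic Methods

### 4.1 Randomized Interior Point Algorithm

This subsection allows general $b$ and does not use Assumption 2.1. Write $Q=\nabla^2H$. We work under the assumptions of [2].

**Assumption 4.1:** Numbers $\beta\ge\max\{1,\|Q\|,\max_i1/b_i\}$, $R\ge1$ and $\Delta>0$ are known, such that $f(x^0)-\inf_\Omega f\le\Delta$, and $\|x\|_\infty\le R$ whenever $x\in\Omega$ and $f(x)\le f(x^0)$.

The algorithm estimates the entries of $Q$ once, and then takes several coordinate steps for each gradient. Estimating entries by random probes is standard [1,5], and the reuse of Hessian information over many steps is studied in [6]. For $\zeta\in(0,1/2)$, put

$$T=\lceil11\beta R^2\Delta\epsilon^{-2}\rceil,\quad\Lambda=\log\frac{2n^2}\zeta,\quad K=\lceil(T/\Lambda)^{1/3}\rceil,\quad m=\lceil2K^2\Lambda\rceil,\quad\delta=\frac\epsilon{4\beta R}.$$

> **Randomized Interior Point Algorithm**
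>
> Draw independent uniform vectors $w_1,\dots,w_m\in\{-1,1\}^n$. Obtain $Qw_j$ from the gradients of $H$ at $x^0/2$ and at $x^0/2+(\min_ix_i^0/4)w_j$. Put $B=\frac1m\sum_j(Qw_j)w_j^T$ and $x=x^0$.
>
> For $k=0,1,\dots,T$:
>
> 1. If $K$ divides $k$, set $\tilde x=x$ and query $\nabla H(\tilde x)$.
> 2. Compute $g_i=[\nabla H(\tilde x)+B(x-\tilde x)]_i+\lambda p\,\varphi'(x_i^p)x_i^{p-1}$ for all $i$.
> 3. Find $i$ with $x_i<(1-\epsilon/2)b_i$ and $|x_ig_i|>3\epsilon/4$, or with $x_i\ge(1-\epsilon/2)b_i$ and $g_i>3\epsilon/4$. If there is none, return $x$.
> 4. Replace $x_i$ by $x_i-\operatorname{sign}(g_i)\min\{\delta,x_i/2\}$.

**Theorem 2** *Let $H$ be quadratic, let Assumption 4.1 hold, and let $\epsilon\in(0,1]$. The algorithm makes $O(T^{2/3}\Lambda^{1/3}+\Lambda)$ queries, all at positive points of $\Omega$. With probability at least $1-\zeta$, it decreases $f$ at every step and returns an $\epsilon$ solution.*

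*Proof* The number of queries is at most $m+2+T/K$, which has the stated order. A step at most halves a coordinate. A coordinate increases only if $b_i-x_i>\epsilon/(2\beta)\ge\delta$. Hence $0<x\le b$ throughout.

Each entry of $B-Q$ is a weighted sum of independent signs, and the squared weights sum to at most $\beta^2/m$. By Hoeffding's inequality,

$$\max_{i,j}|B_{ij}-Q_{ij}|\le\beta/K$$

with probability at least $1-2n^2e^{-m/(2K^2)}\ge1-\zeta$. Assume this event. Since $\|x-\tilde x\|_1\le K\delta$,

$$\|g-\nabla f(x)\|_\infty\le\beta\delta=\epsilon/(4R).\tag{13}$$

Suppose inductively that $f(x)\le f(x^0)$, so that $\|x\|_\infty\le R$. If the algorithm returns $x$, then (13) shows that $x$ is an $\epsilon$ solution.

Otherwise, (13) shows that $\partial_if(x)$ has the sign of $g_i$ and that $\gamma=|\partial_if(x)|\ge\epsilon/(2R)$. The penalty is concave in $x_i$. So a step of length $t\le\delta$ lowers $f$ by at least

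$$t\gamma-\beta t^2/2\ge3t\gamma/4 .$$

If $t=\delta$, this is at least $3\epsilon^2/(32\beta R^2)$. If $t=x_i/2<\delta$, then $x_i<b_i/2$, so the first test in item 3 applied. In that case $t\gamma\ge\epsilon/4$, and the same bound holds. The total decrease is at most $\Delta$, so fewer than $T$ steps are taken. ∎

With $B$ stored in factored form, each iteration costs $O(nm)$ arithmetic operations. On $\mathcal Q(\beta)$ we may take $R=\Delta=1$. Theorems 1 and 2 then give the exponent $4/3$ in dimension $n\le\epsilon^{-a}$, for every fixed $a\ge8$.

### 4.2 Deterministic Methods

The next proof uses a resisting oracle, as in [4]. The hidden directions are chosen close to coordinate vectors, so that the box and the coordinatewise test are respected.

**Theorem 3** *Let Assumption 2.1 hold, and let $\beta$ be as in Lemma 1. There is $c_1>0$ such that, for all small $\epsilon$, every deterministic first order method with at most $c_1\epsilon^{-2}$ queries fails to find an $\epsilon$ solution on some instance in $\mathcal Q(\beta)$ of dimension at most $\epsilon^{-8}$. If $\varphi'(1)>0$, the instance can be taken in $\mathcal Q^+(\beta)$.*

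*Proof* Let $L$ be large, $k=L^4$ and $h=157$. On $\mathbb R^k$, consider

$$F(z)=3\cdot\mathbf 1^Tz-6u_0^Tz-12\sum_{t=1}^L(u_{t-1}^Tz)(u_t^Tz),$$

with $j_0=1$ and $u_0=e_1$. Let a method query $z^1,\dots,z^{L-1}$ and output $z^L$.

Once $z^t$ is chosen, let $\Pi_t$ project onto the span of $z^1,\dots,z^t$. Its trace is at most $L$, so there is an unused index $j_t$ with $\|\Pi_te_{j_t}\|^2\le2L^{-3}$. Set $u_t=e_{j_t}-\Pi_te_{j_t}$. All of $u_t,\dots,u_L$ are orthogonal to $z^t$. Hence the answer at $z^t$ depends only on $u_0,\dots,u_t$, and the construction is consistent.

Let $U$ and $U_0$ have columns $u_t$ and $e_{j_t}$, respectively. Then $\|U-U_0\|\le\sqrt2/L$, $\|U\|\le2$ and $\|\nabla^2F\|\le96\le h$. For $z\ge0$, put $z''=(z-\mathbf 1)_+$. The vector $z-z''$ has entries in $[0,1]$ and squared norm at most $\|z\|_1$, so

$$\|U^Tz\|^2\le3(L+1)+6L^{-2}\|z\|_1+12\|z''\|^2 .$$

Also $F(z)\ge3\|z\|_1-9-13\|U^Tz\|^2$. For large $L$, these give

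$$\Phi(z)\ge\|z\|_1+\|z''\|^2-40L\ge\tfrac12\|z\|^2-40L .$$

Let $z$ be an $h$-solution. Then $\|z\|^2\le80L$, so replacing $U$ by $U_0$ changes $\nabla F(z)$ by $O(L^{-1/2})$. It follows that $\partial_{j_0}F(z)\le-3+o(1)$. Likewise, $\partial_{j_t}F(z)\le-3+o(1)$ whenever $z_{j_{t-1}}>1/2$. By (a) and induction, $z_{j_L}>1/2$.

However, the output satisfies $|z^L_{j_L}|=|(e_{j_L}-u_L)^Tz^L|\le\sqrt2L^{-3/2}\|z^L\|$. So it is not an $h$-solution. Apply Lemma 1 with $D=40L$ and $L=\lfloor c_2\epsilon^{-2}\rfloor$, where $c_2$ is small enough for (2) and for $2L^4\le\epsilon^{-8}$. ∎

*Remark 1* The guarantee in [2] also accepts an $\epsilon$ global minimizer as output. Theorems 1 and 3 remain true with this alternative. Indeed, start from the better of such a point and $x^0$, and run the iteration of Section 4.1 with an exact gradient at every step, leaving zero coordinates fixed. The proof of Theorem 2 with $\Delta=\epsilon$ gives an $\epsilon$ solution after $O(\epsilon^{-1})$ further queries. This cost is absorbed by adjusting $\tau$ and $c_1$.

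## 5 Final Remarks

For quadratic $H$ on the unit box, the $O(\epsilon^{-2})$ bound of Bian, Chen and Ye is optimal among deterministic first order methods. In polynomial dimension, randomization lowers the exponent to $4/3$ and no further. In particular, no method based on gradients or Hessian-vector products attains $O(\epsilon^{-1}\log\epsilon^{-1})$ queries, even with an extra factor polylogarithmic in $n$.

The lower bounds have three limits. They count queries, so they say nothing about the iteration count of a method that is given the whole matrix $\nabla^2H$, as in [18]. They use the upper bounds $x\le b$, so they do not cover the problem on the nonnegative orthant. They normalize the gap $f(x^0)-\min_\Omega f$, so they do not cover the smaller class with both $H\ge0$ and $f(x^0)\le1$.

We do not know whether the factor $\epsilon^\tau$ in Theorem 1 can be removed, or whether the logarithmic dependence on $n$ in Theorem 2 is necessary.
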